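# Sharp limits of quasi-Bayesian sparse phase retrieval with a scaled Student prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a quasi-posterior with a scaled Student prior can recover an $s$-sparse signal in $\mathbb R^p$ from $m$ noisy quadratic measurements. Mai (2025) gave the rate $s\log(mp/s)/m$ and asked for hierarchical or empirical Bayes choices of the hyperparameters. We prove that for the ordinary Bayes posterior no hyperprior on the scale removes the logarithm of $m$, even if it depends on $s$. When $m\ge p$ and $\log(m/s)\le (p/s)^{1/3}$, the best rate over all hyperpriors has exact order $s\log(m/s)/m$. The obstruction is the unknown energy of the signal. Default hyperpriors and empirical Bayes can lose much more. We find their exact rate at well-separated signals, and in high dimensions it is $\sqrt{s/m}$. Tempering does not help when the scale is fixed. However, any fixed amount of tempering combined with a default hyperprior attains the minimax rate $s\log(p/s)/m$ adaptively.

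## 1. Introduction

In optics and crystallography, detectors record intensities and lose phases [1]. Phase retrieval is the task of reconstructing a signal from such data. We consider the model
$$y_j=(\mathbf A_j^\top\theta^*)^2+\varepsilon_j,\qquad j=1,\dots,m,\tag{1.1}$$
where $\theta^*\in\mathbb R^p$ has at most $s$ nonzero entries. The sign of $\theta^*$ is not identifiable, so the error is measured by
$$L(\theta)=\|\theta-\theta^*\|^2\,\|\theta+\theta^*\|^2 .$$

The frequentist theory is well developed. The minimax lower bound has order $s\log(p/s)/m$ [2]. It is attained up to logarithms by least squares [2], thresholded Wirtinger flow [3] and mirror descent [4]. See [5] for recent work on Huber-type estimators.

Mai [6] proposed a Gibbs posterior with the scaled Student prior of Dalalyan and Tsybakov [7]. For a fixed scale he gave the rate $s\log(mp/s)/m$, and he left hierarchical and empirical Bayes tuning as an open question. One might hope that such tuning removes the $\log m$. We determine what it can achieve.

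1. For the Bayes posterior, **every** hyperprior pays a factor $\log(m/s)$, until this factor reaches $(p/s)^{1/3}\log(p/s)$. Every fixed scale pays it under tempering as well (Theorem 1).
2. Default hyperpriors and empirical Bayes make the Bayes posterior polynomially suboptimal. We find the exact rate, including its dependence on the temperature and on the signal energy (Theorem 2).
3. The first bound is attained. Tempering and a hyperprior together give the minimax rate, although neither does so alone (Theorem 3).

The closest earlier results concern the normal means model. There the horseshoe adapts through its global scale [8]. Song [9] showed that priors with polynomial tails reach the minimax order under a suitable hyperprior and a growth condition on the signal. Theorem 1 shows that this remedy is unavailable in phase retrieval.

On the negative side, the lower bounds of [10] for global-local priors exclude polynomial tails, and those of [11] concern deterministic scalings. Castillo and Mismer [12] showed that an empirical Bayes posterior with a Laplace slab can be too spread out. Their lower bound exceeds the minimax rate by a subpolynomial factor, and it is the nearest precedent for Theorem 2. It is also known, from a specially constructed prior, that tempering can succeed where Bayes fails [13, 14]. Here the separation occurs for a standard prior, and we resolve the transition between the two behaviours.

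Section 2 presents the problem and the method. Section 3 states the results and Section 4 concludes. All proofs are in Appendix A.

## 2. Problem and method

### 2.1. Sparse phase retrieval

In (1.1), the $\mathbf A_j\sim\mathcal N(0,\mathbf I_p)$ and $\varepsilon_j\sim\mathcal N(0,1)$ are all independent. The signal lies in
$$\Theta_s=\{\theta:\ \|\theta\|_0\le s,\ \|\theta\|\le1\}.$$
Noise of variance $\sigma^2$ is covered by rescaling $\theta$ and the prior by $\sqrt\sigma$, which multiplies all rates by $\sigma^2$. The empirical risk is
$$r(\theta)=\frac1{4m}\sum_{j=1}^m\big((\mathbf A_j^\top\theta)^2-y_j\big)^2 .$$
This is the model simulated in [6]. The theorems of [6] also assume that $|\mathbf A_j^\top u|$ is bounded, which fails for Gaussian vectors. We do not use that assumption or those theorems.

### 2.2. A quasi-Bayesian approach with a random scale

The scaled Student prior $\pi_\varsigma$ has independent coordinates with density
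$$f_\varsigma(u)=\frac2\pi\,\frac{\varsigma^3}{(\varsigma^2+u^2)^2},$$
whose variance is $\varsigma^2$. For a probability measure $W$ on $(0,\infty)$ and a radius $H_1\in[2,\infty]$, define
$$\hat\rho_W(\mathrm d\theta,\mathrm d\varsigma)\propto e^{-\lambda r(\theta)}\,\mathbf 1\{\|\theta\|\le H_1\}\,\pi_\varsigma(\mathrm d\theta)\,W(\mathrm d\varsigma),\qquad\lambda=2m\eta .$$
The value $\eta=1$ gives the Bayes posterior, and $\eta<1$ gives a tempered posterior. The method analysed in [6] takes $W$ to be a point mass and $\eta$ to be a small constant.

Call $W$ *diffuse* if it has a density that is at most $4$ everywhere and at least $1/4$ on $[(mp)^{-2},1]$. The standard half-Cauchy, exponential and uniform laws are diffuse.

The *empirical Bayes posterior* is $\hat\rho_W$ with $W$ the point mass at a maximiser $\hat\varsigma$ of $\int_{\|\theta\|\le H_1}e^{-\lambda r}\,\mathrm d\pi_\varsigma$ over $[(mp)^{-2},1]$.

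## 3. Theoretical guarantees

### 3.1. Assumptions

Fix $\eta_0\in(0,1)$ and $\delta\in(0,1/2)$, and put $\Lambda=\log(p/s)$. The positive constants $c,C$ depend only on $\eta_0$ and $\delta$. We read $s/0$ as $\infty$.

**Assumption 1.** We have $\eta\in[\eta_0,1]$, $s\ge2$, $p\ge Ks$ and $m\ge Ks\Lambda$, where $K=K(\eta_0,\delta)$ is sufficiently large.

### 3.2. Main results

**Theorem 1.** *Let Assumption 1 hold and let $m\ge p$. For every hyperprior $W$, which may depend on $m,p,s,\eta$, there is $\theta^*\in\Theta_s$ such that, with probability at least $1-\delta$,*
$$\hat\rho_W\left(L(\theta)\le\frac cm\min\Big\{s\log\frac ms,\ \frac s{1-\eta},\ p^{1/3}s^{2/3}\Lambda\Big\}\right)\le\delta .$$
*If $W$ is a point mass, the minimum may be replaced by $\min\{s\log(m/s),\,p\}$.*

Call $\theta^*\in\Theta_s$ *separated* if it has exactly $s$ nonzero entries and each of them satisfies $\|\theta^*\|\,|\theta_i^*|\ge\sqrt{K\Lambda/m}$. Under Assumption 1, a unit vector with $s$ equal nonzero entries is separated.

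**Theorem 2.** *Let Assumption 1 hold, let $W$ be diffuse and let $\theta^*$ be separated. Put*
$$D=\min\Big\{\frac s{1-\eta},\ \ \|\theta^*\|^2\sqrt{sm},\ \ p^{1/3}s^{2/3}\Lambda\Big\}.$$
*With probability at least $1-\delta$,*
$$\hat\rho_W\big(cD/m\le L(\theta)\le CD/m\big)\ge1-\delta^s .$$
*If $s\ge\log(mp)$, the same holds for the empirical Bayes posterior.*

**Remark 1.** Take $\|\theta^*\|=1$ and $p\ge m^{3/2}$. The correctly specified Bayes posterior then has error of order $\sqrt{s/m}$. Raising the likelihood to the power $0.99$ changes the order to $s/m$.

The following heuristic explains the three terms. Measure the scale by $t=\varsigma\|\theta^*\|\sqrt m$. Each large coordinate multiplies the marginal likelihood by $t^3$. The zero coordinates lower its logarithm by about
$$(1-\eta)pt^2+\frac{(pt^2)^2}{m\|\theta^*\|^4}+\frac{pt^3}{\Lambda^{3/2}}.$$
The scale grows until this cost reaches $s$, and the posterior then has error $pt^2/m$. The leading term of the cost vanishes exactly at $\eta=1$.

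**Theorem 3.** *Let Assumption 1 hold, let $\theta^*\in\Theta_s$, and put $R=\max\{\|\theta^*\|,(s/m)^{1/4}\}$. With probability at least $1-\delta$, we have $\hat\rho_W(L(\theta)>Ca/m)\le\delta^s$ in each of the following cases.*

*(a) $W$ is the point mass at $\sqrt{s/(mp)}$, and $a=s\log\{p/(sR^2)\}$. This value is at most $s\log(mp/s^2)$.*

*(b) $W$ is diffuse, and $a=\Lambda\min\{s/(1-\eta),\ \sqrt{sm},\ p^{1/3}s^{2/3}\Lambda\}$.*

*If $s\ge\log(mp)$, then (b) also holds for the empirical Bayes posterior.*

Define the worst-case contraction rate
$$\mathcal R_\eta(W)=\inf\Big\{a:\ \sup_{\theta^*\in\Theta_s}\mathbb E\,\hat\rho_W(L(\theta)>a)\le1/10\Big\}.$$
Theorems 1 and 3 with $\delta=1/20$ give the following.

**Corollary 1.** *Let Assumption 1 hold with $\delta=1/20$, and let $m\ge p$ and $\log(m/s)\le(p/s)^{1/3}\Lambda$. Then*
$$\inf_{W}\mathcal R_1(W)\ \asymp\ \inf_{W\text{ point mass}}\mathcal R_\eta(W)\ \asymp\ \frac{s\log(m/s)}m .$$
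*For diffuse $W$ and $\eta<1$, in contrast, $\mathcal R_\eta(W)\le Cs\log(p/s)/\{(1-\eta)m\}$.*

**Remark 2.** The loss in Corollary 1 is unbounded when $\log(m/s)\gg\log(p/s)$. For $m=p^2$ and $s\asymp p/\log^3p$, the minimax rate is $s\log\log p/m$. No hyperprior brings the Bayes posterior below $s\log p/m$, which is the order stated in [6]. Outside the range of the corollary, Theorem 3 shows that the general bound of Theorem 1 is still sharp up to a factor $\Lambda$.

**Remark 3.** If $\|\theta^*\|=1$ is known, Theorem 3(a) gives the minimax rate. The obstruction in Theorem 1 is therefore the unknown energy, which determines the effective noise level $1/(\|\theta^*\|\sqrt m)$. The proof is a dichotomy. If $W$ lets the scale follow this level, then the scale overshoots at some energy. Otherwise the scale is far too small for weak signals, and their entries are shrunk to zero.

## 4. Conclusion

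For the Bayes posterior with a scaled Student prior, the logarithm of $m$ survives every hyperprior, and default hyperpriors cost a polynomial factor. A tempered posterior with a default hyperprior avoids both losses without knowledge of the sparsity or the energy.

Our results concern draws from the posterior, as in [6]. They do not rule out better point estimators computed from it. We have not treated $\eta>1$, or scales set from a separate estimate of $\|\theta^*\|$. The upper bounds are proved for Gaussian noise only.

## Appendix A. Proofs

We combine tests with ratios of prior masses, following [15, 16], and use the fractional-moment bound behind [14]. The main new steps are the marginal likelihood bound of Lemma 2 and the dichotomy over energies. Lemmas 1–4 are stated and proved in Section A.1. Constants never depend on $K$, which is enlarged as needed.

**Notation.** Given $\theta^*$, choose a set $S$ of size $s$ containing its support, and let $N=S^c$. With $R$ as in Theorem 3, put
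$$n=mR^4,\qquad h=\frac1{R\sqrt m},\qquad x=\frac{\theta^*}h,\qquad v=\frac{\theta-\theta^*}h,\qquad t=\frac\varsigma h .$$
Then $s\le n\le m$, $mh^4=1/n$ and $\|x\|^2\le n$. Under $\pi_\varsigma$, the $x_i+v_i$ are independent with density $f_t$. Put
$$\gamma=\max\{1-\eta,\sqrt{s/n}\},\qquad D=\min\{s/\gamma,\ p^{1/3}s^{2/3}\Lambda\},\qquad t_*=\sqrt{D/p}.$$
For separated signals $R=\|\theta^*\|$, so $D$ agrees with Theorem 2. In all cases,
$$s\le D\le\sqrt{sn},\qquad(1-\eta)D\le s,\qquad\sqrt{s/p}\le t_*\le(s/p)^{1/3}\sqrt\Lambda.\tag{A.1}$$

Let $\mathcal H=\{\theta:\langle\theta,\theta^*\rangle\ge0\}$. On $\mathcal H$ we have $\|\theta+\theta^*\|\ge\max\{\|\theta^*\|,\|\theta-\theta^*\|\}$. Since either $R=\|\theta^*\|$ or $n=s$, this gives
$$mL\ge\max\{\|v\|^2-s,\ \|v\|^4/n\}\ \text{ on }\mathcal H,\qquad mL\le8\|v\|^2+2\|v\|^4/n\ \text{ on }\mathbb R^p.\tag{A.2}$$
The second bound is the triangle inequality. When $R=\|\theta^*\|$, the term $-s$ can be dropped.

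With $\Delta_j=(\mathbf A_j^\top\theta)^2-(\mathbf A_j^\top\theta^*)^2$, the log-likelihood ratio is
$$\ell(\theta)=\sum_j(\varepsilon_j\Delta_j-\Delta_j^2/2).$$
We have $e^{-\lambda r}\propto e^{\eta\ell}$ and $\mathbb Ee^{\eta\ell}\le1$. With the event $\Omega$ of Lemma 1, write
$$Z=\iint_{\|\theta\|\le H_1}e^{\eta\ell}\,\mathrm d\pi_\varsigma\,\mathrm dW,\qquad \mathsf N(\mathcal E)=\iint_{\mathcal E}\mathbb E[\mathbf 1_\Omega e^{\eta\ell}]\,\mathrm d\pi_\varsigma\,\mathrm dW .$$
Let $\underline Z>0$ be a lower bound on $Z$ supplied by Lemma 2. By Markov's inequality, for any three fixed sets $\mathcal E$, with probability at least $1-3\delta/4$,
$$\hat\rho_W(\mathcal E)\le C\,\mathsf N(\mathcal E)/\underline Z.\tag{A.3}$$
All our sets are invariant under $\theta\mapsto-\theta$, so $\mathsf N(\mathcal E)\le2\mathsf N(\mathcal E\cap\mathcal H)$.

Finally, let $q(u)=(1+|u|)^{-4}$ and $Q=\prod_{i\in S}q(x_i)$. Lemma 2 with $U=[-1,1]^S$ and Lemma 3(a) allow the choice
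$$\underline Z=e^{-Cs}Q\int_{t\le t_*}t^{3s}\,\mathrm dW.\tag{A.4}$$

**Proof of Theorem 1.** Let $D_0$ be the minimum in the statement, and set
$$M=m/s,\qquad k=s-1,\qquad t_0=\sqrt{D_0/p},\qquad h_1=m^{-1/2},\qquad h_2=M^{1/8}h_1 .$$
Since $m\ge p$, we have $M^{-1/2}\le t_0\le1$.

For $h\in[h_1,h_2]$ and $b^2\le C\log M$, consider the signal
$$\theta^*(h,b)=h\,(x_1,\underbrace{b,\dots,b}_{k},0,\dots,0),\qquad x_1^2=\frac1{mh^4}-kb^2 .$$
Its norm is $1/(h\sqrt m)\in[M^{-1/8},1]$. Hence $R=\|\theta^*\|$, the parameter $h$ agrees with our notation, and $n\ge s\sqrt M$. In particular $x_1^2\ge4s\log M$. By (A.2),
$$|v_1|\le x_1/2\ \text{ and }\ L\le1\qquad\text{on }\mathcal H\cap\{mL\le s\log M\}.\tag{A.5}$$

We first treat a general $W$. Then $t_0\le t_*$ for all these signals, because $\sqrt{sn}\ge s\log M$. Put $W'(\mathrm d\varsigma)=\varsigma^3W(\mathrm d\varsigma)$, $\varsigma_1=t_0h_1$ and
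$$G(a)=\int_{(0,\,a\vee\varsigma_1]}(\varsigma\vee\varsigma_1)^{3k}\,W'(\mathrm d\varsigma).$$

*Step 1: rapid growth of $G$ makes the scale overshoot.* Take $\theta^*(h,b)$ with $b^2$ a large enough multiple of $\log M$ that the term $e^{-cb^2}$ in Lemma 3(b) is at most $M^{-2}\le(\varsigma_1/h)^3$. For $\epsilon\in(0,1)$, Lemma 1, Lemma 3(b) and (A.5) give
$$\mathsf N(t\le\epsilon t_0,\ mL\le D_0)\le e^{Cs}Q\int_{t\le\epsilon t_0}t^3\big(t^3+(\varsigma_1/h)^3\big)^k\,\mathrm dW\le e^{Cs}Qh^{-3s}G(\epsilon t_0h).$$
The bound (A.4) is at least $e^{-Cs}Qh^{-3s}\{G(t_0h)-G(\varsigma_1)\}$, and $G(\varsigma_1)\le G(\epsilon t_0h)$. So there is a constant $C_1\ge1$, independent of $\epsilon$, with the following property. If
$$G(t_0h)>e^{C_1s}G(\epsilon t_0h),\tag{A.6}$$
then (A.3) gives $\hat\rho_W(t\le\epsilon t_0,\ mL\le D_0)\le\delta/2$.

Fix $\epsilon=e^{-2C_1}$. Lemma 4 with $t_1=\epsilon t_0$ gives $\hat\rho_W(t\ge\epsilon t_0,\ mL\le c_2\epsilon^2D_0)\le\delta/2$. The theorem follows if (A.6) holds for some $h\in[h_1,h_2]$.

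*Step 2: otherwise the scale stays small.* Suppose that (A.6) fails throughout $[h_1,h_2]$. Apply the reverse inequality at $h=h_2,\epsilon h_2,\epsilon^2h_2,\dots$, as long as $h\ge h_1$. There are at most $1+\log(h_2/h_1)/(2C_1)$ steps, and $s/2\le k$. Therefore
$$G(t_0h_2)\le e^{C_1s}(h_2/h_1)^kG(\varsigma_1)\le e^{C_1s}(h_2/h_1)^kh_1^{3k}\,W'((0,t_0h_2]).$$
From now on $h=h_2$, so that $t=\varsigma/h_2$. The last display implies
$$\int_{t\le t_0}t^{3k}\,\mathrm dW'\le e^{C_1s}M^{-k/4}\,W'(t\le t_0).\tag{A.7}$$

*Step 3: a small scale misses moderate entries.* Take $\theta^*(h_2,b)$ with $b^2=c_3\log M$, where $c_3\le1$ is chosen below. For large $K$ we have $b\ge2$. Let
$$\mathcal E=\{t\le t_0,\ mL\le kb^2/8\}.$$
We show that $\hat\rho_W(\mathcal E)\le\delta/2$. We may assume $W'(t\le t_0)>0$.

On $\mathcal E\cap\mathcal H$, at least $k/2$ indices $i\in\{2,\dots,s\}$ have $|v_i|\le b/2$, and hence $|b+v_i|\ge1$. For each index the latter event has prior probability at most $t^3$. A union bound over sets of indices, with Lemma 1, Lemma 3(b) and (A.5) for the first coordinate, gives
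$$\mathsf N(\mathcal E)\le e^{Cs}q(x_1)h^{-3}\int_{t\le t_0}t^{3k/2}\,\mathrm dW'.$$

For the denominator, apply Lemma 2 with $d=4sb^2$ and
$$U=\{|v_1|\le1,\ \ |b+v_i|\le1\text{ for }2\le i\le s\}.$$
For $t\le1$ this set has prior probability at least $c\,2^{-k}t^3q(x_1)$. We may therefore take $\underline Z=e^{-Csb^2}q(x_1)h^{-3}W'(t\le t_0)$. By (A.3), Cauchy–Schwarz and (A.7),
$$\hat\rho_W(\mathcal E)\le e^{Csb^2}M^{-k/8},$$
with $C$ independent of $c_3$. For small $c_3$ this is at most $M^{-s/32}\le\delta/2$. Lemma 4 with $t_1=t_0$ handles $t\ge t_0$. Since $kb^2/8\ge cD_0$, the general claim follows.

*Point masses.* Now $D_0=\min\{s\log M,p\}$. If $\varsigma\ge t_0h_1$, apply Lemma 4 with $\theta^*=(1,0,\dots,0)$ and $t_1=t_0$. Otherwise, at $h=h_2$ we have $t\le M^{-1/8}t_0$. Then (A.7) holds. Also $pt^2\le s$, so $t\le t_*$ and Lemma 2 applies. Step 3 completes the proof. ∎

**Proof of Theorems 2 and 3.** Let $\epsilon_0=\max_{i\in S}e^{-cx_i^2}\le1$, with $c$ from Lemma 3(b). For $0<\kappa\le c_0/2$ and $a>0$, (A.2) gives
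$$\mathbf 1\{mL\ge a\}\le\exp(\kappa\|v\|^2+\kappa\|v\|^4/n-\kappa a/8).$$
Multiply by the bound of Lemma 1. The quartic term is absorbed, and the remaining integral factorises over coordinates. With $\Phi_\kappa$ as in Lemma 3,
$$\mathsf N(a\le mL\le m)\le e^{Cs-\kappa a/8}\,Q\int(t^3+\epsilon_0)^s\,\Phi_\kappa(t)^{p-s}\,\mathrm dW.\tag{A.8}$$

*The fixed scale.* Here $t=R\sqrt{s/p}\le t_*$, so $\underline Z=e^{-Cs}Qt^{3s}$. Taking $\kappa=c_1$ and using Lemma 3(e), we obtain
$$\hat\rho_W(a\le mL\le m)\le e^{Cs-c_1a/8}\,t^{-3s}.$$
This is at most $\delta^s/3$ for $a=Cs\log\{p/(sR^2)\}$.

*Diffuse hyperpriors.* The interval $[ht_*/2,ht_*]$ lies in $[(mp)^{-2},1]$. So (A.4) allows $\underline Z=e^{-Cs}Qh\,t_*^{3s+1}$. For every $t'>0$,
$$\int_0^\infty(t^3+\epsilon_0)^s(1+t/t')^{-6s}\,\mathrm dt\le t'\,(t'^3+\epsilon_0)^s.\tag{A.9}$$
Take $\kappa=c_1s/D$ in (A.8). Lemma 3(d) and (A.9) with $t'=t_*$ give
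$$\hat\rho_W(a\le mL\le m)\le\exp\Big(Cs-\frac{c_1sa}{8D}\Big)\,(1+\epsilon_0/t_*^3)^s .$$
The last factor is always at most $e^{Cs\Lambda}$, so $a=CD\Lambda$ makes the bound at most $\delta^s/3$. For a separated signal $x_i^2\ge K\Lambda$ on $S$, so $\epsilon_0/t_*^3\le s/p$. Then $a=CD$ suffices.

For the lower bound at a separated signal, note that $mL\le\epsilon D$ implies $\|v_N\|^2\le\epsilon D$ on $\mathcal H$. Lemma 1, Lemma 3(b,c) and (A.9) with $t'=\sqrt\epsilon\,t_*$ give, for $\epsilon\le1$,
$$\hat\rho_W(mL\le\epsilon D)\le e^{Cs}(\epsilon^{3/2}+s/p)^s .$$
This is at most $\delta^s/3$ for a small constant $\epsilon$ and large $K$.

*The region $L>1$.* Jensen's inequality gives $Q\ge(1+\sqrt{m/s})^{-4s}$. In both cases above, therefore, $-\log\underline Z\le Cs\{\Lambda+\log(m/s)\}$. For large $K$ this is an arbitrarily small multiple of $m$. Lemma 1 and (A.3) then give $\hat\rho_W(L>1)\le e^{-cm}\le\delta^s/3$.

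*Empirical Bayes.* Let $W$ be uniform on $[(mp)^{-2},1]$, which is diffuse. Since $|\partial\log f_\varsigma/\partial\log\varsigma|\le3$, we have $\pi_{\hat\varsigma}\le e^3\pi_\varsigma$ whenever $|\log(\varsigma/\hat\varsigma)|\le1/p$. These scales have $W$-measure at least $c(mp)^{-3}$. Moreover, the normalising constant at $\hat\varsigma$ is at least $Z$. Hence the empirical Bayes posterior of $\theta$ is bounded, as a measure, by
$$C(mp)^3\hat\rho_W\le e^{Cs}\hat\rho_W,$$
with an absolute constant $C$. Apply the results for $W$ with $\delta e^{-C}$ in place of $\delta$. ∎

### A.1. Lemmas

We use three standard facts.

- **Bernstein's inequality** [17]. The mean of $m$ i.i.d. variables with $\psi_1$-norm at most $B$ deviates from its expectation by $a$ or more with probability at most $2\exp(-cm\min\{a^2/B^2,a/B\})$.
- **Nets** [17]. The unit sphere of $\mathbb R^d$ has a subset of size at most $9^d$ on which $\max|\nu^\top\mathbf B\nu|\ge\|\mathbf B\|_{\rm op}/2$ for every symmetric $\mathbf B$.
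- **The Donsker–Varadhan inequality** [18]. We have $\log\int e^f\mathrm d\pi\ge\int f\,\mathrm d\rho-\mathcal K(\rho,\pi)$, where $\mathcal K$ is the Kullback–Leibler divergence.

**Lemma 1.** *There are constants $c_0,C_0$ and an event $\Omega$ of probability at least $1-\delta/4$ such that the following holds. If $L(\theta)>1$, then $\mathbb E[\mathbf 1_\Omega e^{\eta\ell(\theta)}]\le e^{-cm}$. If $L(\theta)\le1$ and $\theta\in\mathcal H$, then*
$$\mathbb E[\mathbf 1_\Omega e^{\eta\ell(\theta)}]\le\exp\Big\{Cs-c_0\Big(\|v_S\|^2+\sum_{i\in N}\psi(v_i)+\frac{\|v\|^4}n\Big)\Big\},$$
*where $\psi(u)=\gamma u^2+u^2\mathbf 1\{u^2>C_0\Lambda\}$.*

*Proof.* Write $\theta^*=\|\theta^*\|\omega$, with $\omega$ a unit vector supported on $S$. For $J\subset N$, let $\mathcal V_J$ consist of $0$, $\omega$ and a net as above in $\mathbb R^{S\cup J}$. Put
$$T_\nu=\sum_j\big(y_j-(\mathbf A_j^\top\theta^*)^2\big)\cos(\mathbf A_j^\top\nu),\qquad a_J=\log(24/\delta)+4s+2|J|\Lambda .$$
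Let $\Omega$ be the event that $|T_\nu|\le\sqrt{2ma_J}$ for all $J$ and all $\nu\in\mathcal V_J$. Given the design, $T_\nu$ is centred Gaussian with variance at most $m$. Hence
$$\mathbb P(\Omega^c)\le\sum_J6\cdot9^{s+|J|}e^{-a_J}\le\frac\delta4(9e^{-4})^s(1+9s^2/p^2)^p\le\frac\delta4 .$$

Let $\mathbb P_\theta$ be the law of the data when the signal is $\theta$, and let $\mathbf B=\theta\theta^\top-\theta^*\theta^{*\top}$. Under $\mathbb P_\theta$, the summands of $T_\nu$ have $\psi_1$-norm at most $C(1+\sqrt L)$. Differentiating the Gaussian characteristic function twice shows that their mean is
$$\mu_\nu=e^{-\|\nu\|^2/2}(\operatorname{tr}\mathbf B-\nu^\top\mathbf B\nu).$$
Also $|\mu_\nu|\le\mathbb E|\Delta_1|\le\sqrt L$. For $\nu\in\mathcal V_J$ it follows that
$$\mathbb P_\theta(\Omega)\le2\exp\{8a_J-cm\mu_\nu^2/(1+L)\}.\tag{A.10}$$
Indeed, this is trivial if $m\mu_\nu^2\le8a_J$, and otherwise it is Bernstein's inequality with $a=|\mu_\nu|/2$. By Jensen's inequality, $\mathbb E[\mathbf 1_\Omega e^{\eta\ell}]\le\mathbb P_\theta(\Omega)^\eta$.

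Direct computation gives
$$\sqrt e\,\mu_\omega=\|\theta\|^2-\langle\theta,\omega\rangle^2\ge\|\theta_N\|^2,\qquad L=\mu_0^2+4\sqrt e\,\|\theta^*\|^2\mu_\omega .$$
If $L>1$, then $\max\{\mu_0^2,\mu_\omega^2\}\ge cL$. The first claim follows from (A.10) with $J=\emptyset$.

Now let $L\le1$ and $\theta\in\mathcal H$. The restriction $\theta_{S\cup J}$ also lies in $\mathcal H$. The corresponding block of $\mathbf B$ has operator norm at least $\frac12L(\theta_{S\cup J})^{1/2}$. Thus $\max_{\nu\in\mathcal V_J}\mu_\nu^2\ge cL(\theta_{S\cup J})$. We obtain three bounds on $\mathbb E[\mathbf 1_\Omega e^{\eta\ell}]$.

1. Take $J=\{i\in N:v_i^2>C_0\Lambda\}$. For large $C_0$, (A.10) and (A.2) give $\exp(Cs-c\|v_{S\cup J}\|^2)$.
2. Take $J=\emptyset$. We have $mL(\theta_S)\ge\|v_S\|^4/n$ and $m\mu_\omega^2\ge c\|v_N\|^4/n$. This gives $\exp(Cs-c\|v\|^4/n)$.
3. Integrating out the noise gives $\mathbb Ee^{\eta\ell}=(\mathbb Ee^{-\eta(1-\eta)\Delta_1^2/2})^m$. Since $\Delta_1$ is $\sqrt L$ times a product of two standard normal variables, a union bound gives $\mathbb P(|\Delta_1|\ge\sqrt L/16)\ge1/2$. This gives $e^{-c(1-\eta)mL}\le\exp\{Cs-c(1-\eta)\|v\|^2\}$.

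Take the geometric mean of these bounds and use $\|v\|^4/n\ge\sqrt{s/n}\,\|v\|^2-s$. ∎

The next lemma shows that the zero coordinates cost only $O(s)$ in log marginal likelihood up to scale $t_*$. A bound based on prior mass alone would charge $pt_*^2=D$.

**Lemma 2.** *Let $s\le d\le\min\{n,cm\}$, and let $U\subset\{v_S:\|v_S\|^2\le d\}$ have positive measure. For every $W$, on $\Omega$ and outside an event of probability at most $\delta/4$,*
$$Z\ge e^{-Cd}\int_{t\le t_*}\pi_\varsigma(v_S\in U)\,\mathrm dW .$$

*Proof.* Fix $t\le t_*$. We first show that
$$\mathbb E\log\int_{v_S\in U}e^{\eta\ell}\,\mathrm d\pi_\varsigma\ge\log\pi_\varsigma(v_S\in U)-Cd.\tag{A.11}$$

*A tilted measure.* Let $\mathbf A_{\cdot S}$ and $\mathbf A_{\cdot N}$ be the column blocks of the design. With $\omega$ as in Lemma 1, put
$$\zeta_j=\mathbf A_j^\top\omega,\qquad\hat\sigma^2=\frac1m\sum_j\zeta_j^2\varepsilon_j^2,\qquad w_j=\frac{\zeta_j\varepsilon_j}{\hat\sigma\sqrt m},\qquad\chi=\mathbf A_{\cdot N}^\top w,\qquad\beta=\frac{2\|\theta^*\|}R\le2 .$$
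The vector $w$ has norm one. Hence $\chi$ is standard Gaussian and independent of $(\mathbf A_{\cdot S},\varepsilon)$. We have $\mathbb E\hat\sigma\ge1-\mathbb E|\hat\sigma^2-1|\ge1-3/\sqrt m$. The Chernoff bound for nonnegative summands gives $\mathbb P(\hat\sigma^2\le1/2)\le e^{-cm}$, so $\mathbb Ew_j^4\le C/m^2$.

Let $\bar\pi$ be the law $f_t$ conditioned on $|u|\le\sqrt\Lambda/4$. By (A.1), the excluded mass is at most $Ct^3\Lambda^{-3/2}\le Cs/p$. The second moment of $\bar\pi$ is at most $t^2$. Its fourth and eighth moments are at most $Ct^3\Lambda^{5/2}\le Ct^2$.

Define a data-dependent law $\rho$ as follows. Draw $v_S$ from the prior conditioned on $U$. Independently, for each $i\in N$, draw $v_i$ from
$$\frac{e^{\beta\chi_iu-\beta^2u^2/2}\,\bar\pi(\mathrm du)}{F(\chi_i)},$$
where $F$ is the normalising constant. Expectations below include this draw. The pairs $(\chi_i,v_i)_{i\in N}$ are i.i.d. and independent of $\mathcal F=\sigma(\mathbf A_{\cdot S},\varepsilon,v_S)$.

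Jensen's inequality gives $F\ge e^{-2t^2}\ge1/2$. So the law of $(\chi_i,v_i)$ is at most twice that of $(g+\beta u,u)$, where $g\sim\mathcal N(0,1)$ and $u\sim\bar\pi$ are independent. The second and fourth moments of $v_i$ and of $\chi_iv_i$ are therefore at most $Ct^2$. Gaussian integration by parts gives
$$\mathbb E\chi_iv_i=\beta\,\mathbb E\operatorname{Var}(v_i\mid\chi_i)\in[0,Ct^2].$$
Put $\tau=\langle\chi,v_N\rangle$. Since $pt^2\le D$ and $D\ge1$,
$$0\le\mathbb E\tau\le CD,\qquad\mathbb E\tau^4\le CD^4,\qquad\mathbb E\|v_N\|^4\le CD^2.\tag{A.12}$$

*The divergence.* We have $\mathbb EF(\chi_i)=1$, and $-\log a\le(1-a)+(1-a)^2$ for $a\ge1/2$. With $u,u'$ independent of law $\bar\pi$, (A.1) yields
$$-\mathbb E\log F(\chi_i)\le\mathbb E\cosh(\beta^2uu')-1\le16t^4e^{\Lambda/4}\le Cs/p .$$
Put $\Gamma=\beta\mathbb E\tau-\frac{\beta^2}2\mathbb E\|v_N\|^2$, so that $\Gamma\le CD$. Then
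$$\mathbb E\,\mathcal K(\rho,\pi_\varsigma)\le-\log\pi_\varsigma(v_S\in U)+\Gamma+Cs.\tag{A.13}$$

*The likelihood.* Put $z_j=\mathbf A_j^\top\theta^*$, $\alpha=h\mathbf A_{\cdot S}v_S$ and $g=h\mathbf A_{\cdot N}v_N$. Decompose
$$\mathbf A_{\cdot N}=w\chi^\top+(\mathbf I-ww^\top)\mathbf A_{\cdot N}.$$
Given $\mathcal F$, the second term is independent of $(\chi,v_N)$. So, given $(\mathcal F,\chi,v_N)$, the variable $g_j$ is Gaussian with mean $h\tau w_j$ and variance at most $h^2\|v_N\|^2$. Using $mh^4=1/n$, (A.1) and (A.12), we get
$$\mathbb E\sum_jg_j^4\le C\frac{D^2}n\Big(1+\frac{D^2}{m^2}\Big)\le Cs,\qquad\mathbb E\sum_j(z_j^2\alpha_j^2+\alpha_j^4)\le3d+\frac{3d^2}n\le6d.\tag{A.14}$$

Write $\Delta_j=2z_jg_j+\xi_j$, where $\xi_j=2z_j\alpha_j+\alpha_j^2+g_j^2+2\alpha_jg_j$. Then
$$\ell=\beta\hat\sigma\tau-2\sum_jz_j^2g_j^2+\sum_j(\varepsilon_j-2z_jg_j)\xi_j-\frac12\sum_j\xi_j^2 .$$
We bound the four terms in turn.

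- By independence, $\mathbb E\beta\hat\sigma\tau\ge\beta\mathbb E\tau-CD/\sqrt m\ge\beta\mathbb E\tau-Cs$.
- The conditional law of $g_j$ and the bound $\sum_j\mathbb E\zeta_j^2w_j^2\le C$ give $2\mathbb E\sum_jz_j^2g_j^2\le\frac{\beta^2}2\mathbb E\|v_N\|^2+CD^2/m$. Here $D^2/m\le s$.
- The joint law is invariant under $(\varepsilon,v_N)\mapsto(-\varepsilon,-v_N)$. So only the part $2\alpha_jg_j$ of $\xi_j$ contributes to the mean of the third term. By (A.14), $\mathbb E\sum_j|z_j\alpha_j|g_j^2\le Cd$. Also $\mathbb E[g_j\mid\mathcal F]=hw_j\mathbb E\tau$, so
$$\Big|\mathbb E\sum_j\varepsilon_j\alpha_jg_j\Big|\le h\,\mathbb E\tau\,\Big(\mathbb E\sum_j\varepsilon_j^2\alpha_j^2\Big)^{1/2}\le CD\sqrt{d/n}\le Cd .$$
- By (A.14), $\mathbb E\sum_j\xi_j^2\le Cd$.

Thus $\mathbb E\ell\ge\Gamma-Cd$. Combine this with (A.13) in the Donsker–Varadhan inequality. The terms in $\Gamma$ cancel up to $(1-\eta)\Gamma\le Cs$, which proves (A.11).

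*From expectation to probability.* Let $P$ be the integral in the statement, and assume $P>0$. Put
$$X=P^{-1}\int_{t\le t_*}\int_{v_S\in U}e^{\eta\ell}\,\mathrm d\pi_\varsigma\,\mathrm dW .$$
Then $\mathbb EX\le1$. By (A.11) and Jensen's inequality, $\mathbb E\log X\ge-Cd$. Hence $\mathbb E(\log X)_-\le1+Cd$, and $X\ge2e^{-C'd}$ with probability at least $1-\delta/8$.

By Lemma 1, on $\Omega$ and outside an event of probability $\delta/8$, the region $L>1$ contributes at most $8e^{-cm}/\delta$ to $X$. This is at most $e^{-C'd}$ when $d/m$ is small enough. Finally, $L\le1$ implies $\|\theta\|^2\le2$, because $L\ge(\|\theta\|^2-\|\theta^*\|^2)^2$. So $Z\ge e^{-C'd}P$. ∎

Let $\mathrm E_t$ denote expectation for $u$ with density $f_t$. Put
$$\Phi_\kappa(t)=\mathrm E_t\,e^{\kappa u^2-c_0\psi(u)},\qquad c_1=\min\{c_0/2,\ 1/(4C_0)\}.$$

**Lemma 3.** *The following hold for $t>0$ and $a\in\mathbb R$.*

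*(a) If $t\le1$, then $\int_{-1}^1f_t(a+u)\,\mathrm du\ge ct^3q(a)$.*

*(b) We have $\int e^{-c_0u^2/2}f_t(a+u)\,\mathrm du\le Cq(a)(t^3+e^{-ca^2})$. If $|a|\ge1$ and the integral is restricted to $|u|\le|a|/2$, the term $e^{-ca^2}$ can be dropped.*

*(c) For $\epsilon>0$, we have $\pi_\varsigma(\|v_N\|^2\le\epsilon D)\le e^{Cs}\{1+t/(\sqrt\epsilon\,t_*)\}^{-6s}$.*

*(d) If $\kappa=c_1s/D$, then $\Phi_\kappa(t)^{p-s}\le e^{Cs}(1+t/t_*)^{-6s}$.*

*(e) If $\kappa=c_1$ and $t\le\sqrt{s/p}$, then $\Phi_\kappa(t)^{p-s}\le e^{Cs}$.*

*Proof.* Part (a) follows from $t^2+(a+u)^2\le2(1+|a|)^2$.

Part (b) is trivial for $|a|<1$. Otherwise $f_t(a+u)\le16t^3/a^4$ on $|u|\le|a|/2$, and the rest of the integral is at most $e^{-c_0a^2/8}$.

For the other parts, let $\varphi(u)=1$ for $|u|\le1$ and $\varphi(u)=e^{-u^2}$ otherwise. For all $y>0$,
$$\mathrm E_ye^{-u^2}\le(1+cy^2)^{-1/2},\qquad\mathrm E_y\varphi(u)\le(1+cy^3)^{-1/3}.\tag{A.15}$$
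Indeed, both left sides are continuous, less than one, and $O(1/y)$ at infinity. Near zero, their distances from one have orders $y^2$ and $y^3$ respectively. Bernoulli's inequality also gives, for $l\in\{2,3\}$,
$$\big(1+c\tfrac sp\,y^l\big)^{-(p-s)/12}\le(1+c'y^l)^{-3s}\le e^{Cs}(1+y)^{-6s}.\tag{A.16}$$

The probability in (c) is at most $e^s(\mathrm E_te^{-su^2/(\epsilon D)})^{p-s}$. Apply (A.15) and (A.16).

For (d), put $y=t/t_*$. If $D=s/\gamma$, then
$$\Phi_\kappa(t)\le\mathrm E_te^{-c_0\gamma u^2/2}\le\big(1+c\tfrac spy^2\big)^{-1/2},$$
and (A.16) applies. Otherwise $t_*=(s/p)^{1/3}\sqrt\Lambda$. Put $B=\sqrt{C_0\Lambda}$. The integrand of $\Phi_\kappa$ is at most $e^{\kappa\min\{u^2,B^2\}}\varphi(u/B)$, and $2\kappa B^2\le1$. By Cauchy–Schwarz and (A.15),
$$2\log\Phi_\kappa(t)\le4\kappa\min\{t,B\}^2-\tfrac13\log\big(1+c(t/B)^3\big).$$
Here $\kappa t^2=c_1\frac spy^2$ and $(t/B)^3=C_0^{-3/2}\frac spy^3$. For $y$ below a large constant, the first term is at most $Cs/p$. For larger $y$ with $t\le B$, it is at most half the subtracted term. This remains true for $t>B$ by monotonicity. Hence $\Phi_\kappa(t)\le e^{Cs/p}(1+c\frac spy^3)^{-1/12}$, and (A.16) applies again.

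For (e), split the integral at $|u|=1$ and $|u|=B$. This gives $\Phi_\kappa(t)\le1+Ct^2+t^3(p/s)^{1/4}\le1+Cs/p$. ∎

**Lemma 4.** *There is a constant $c_2\in(0,1)$ with the following property. Let $R=\|\theta^*\|$, $0<t_1\le1$ and $pt_1^2\le n$. For every $W$, with probability at least $1-\delta/4$,*
$$\hat\rho_W(t\ge t_1,\ mL\le c_2pt_1^2)\le\delta/2 .$$

*Proof.* Let $\mathcal B_a=\{v:\|v\|^2\le a\,pt_1^2\}$. On $\mathcal B_1$ we have $\|\theta\|\le2$ and $\|v\|_1\le pt_1$. For $t\ge t_1$ we have $|(\log f_t)'|\le2/t_1$. So the prior density on $\mathcal B_1$ is within a factor $e^{2p}$ of its value at $v=0$. By symmetry and (A.2), the posterior mass in question is at most
$$2e^{4p}\int_{\mathcal B_{c_2}}e^{\eta\ell}\,\mathrm dv\ \Big/\int_{\mathcal B_1}e^{\eta\ell}\,\mathrm dv .$$
The first integral has mean at most $c_2^{p/2}\operatorname{vol}(\mathcal B_1)$.

On $\mathcal B_1$, (A.2) gives $\mathbb E\ell\ge-\frac32mL\ge-15p$. The average $X$ of $e^{\eta\ell}$ over $\mathcal B_1$ therefore satisfies $\mathbb EX\le1$ and $\mathbb E\log X\ge-15p$. As in Lemma 2, $X\ge e^{-Cp}$ with probability at least $1-\delta/8$. By Markov's inequality, the ratio is at most $e^{Cp}c_2^{p/2}$ with probability at least $1-\delta/4$. Choose $c_2$ small. ∎
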